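\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\BB{\mathbb{B}}
\def\OO{\mathcal{O}}
\def\NN{\mathcal{N}}
\def\FF{\mathcal{F}}
\def\CC{\mathcal{C}}
\def\eps{\varepsilon}
\def\id{{\rm id}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title[The cost of Lagrangian control]{The cost of the Lagrangian control\\ of a perfect fluid by potential flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A perfect incompressible fluid, initially at rest in a bounded domain of $\R^N$, is driven by potential flows through an arbitrarily small part of the boundary. We ask how large the control must be in order to bring each particle of a compact set $E$ within $\eps$ of its image under the flow of a given $C^k$ divergence free field, the motion of $E$ being confined to an interior region diffeomorphic to a ball. The known constructions rest on Runge approximation, which is exponentially unstable. We prove that the cost is nevertheless polynomial. If $E$ has box dimension $d>0$, a control of size $\eps^{-d/k+o(1)}$ suffices, and it tolerates all perturbations smaller than a fixed power of $\eps$. Among controls with such a tolerance, the exponent $d/k$ is optimal in the worst case over the targets. Without any tolerance we obtain a lower bound with exponent $d/((N+2)k)$. For $C^\infty$ targets the cost grows more slowly than every power of $1/\eps$.
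\end{abstract}
\maketitle

%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction and main results}\label{sec:intro}

\noindent Consider a smooth, bounded and connected open set $\Omega\subset\R^N$, $N\geq2$, and a subset $\Gamma$ of $\partial\Omega$ which contains a nonempty relatively open set. A {\it control\/} is a function $v\in L^1(0,T;H^{-1/2}(\partial\Omega))$ such that $v(t)$ has zero mean and is supported in $\Gamma$. It determines a velocity field $u$ by
\begin{equation}\label{eq:neumann}
u:=\nabla\Psi,\qquad \Delta\Psi(t,\cdot)=0\ \mbox{ in }\Omega,\qquad \frac{\partial\Psi}{\partial{\bf n}}(t,\cdot)=v(t)\ \mbox{ on }\partial\Omega .
\end{equation}
With the pressure $-\partial_t\Psi-|\nabla\Psi|^2/2$, this field solves the incompressible Euler equation, and it is tangent to the wall $\partial\Omega\setminus\Gamma$. We set
$$\cost(v):=\int_0^T\|v(t)\|_{H^{-1/2}(\partial\Omega)}\,dt .$$
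This quantity is equivalent to $\int_0^T\|u(t)\|_{L^2(\Omega)}dt$, and is unchanged by a change of the time scale. Our question is: what does it cost to move a given set of fluid particles to within $\eps$ of a prescribed position?

The question comes from the work of O.~Glass \& T.~Horsin \cite{GH10,GH12}, who showed that a smooth Jordan curve or surface can be carried approximately onto another one enclosing the same volume, under natural topological assumptions. Exact control fails in general, because $u$ is analytic. Their method is to choose a path of surfaces $\gamma_t$, and to approximate its normal velocity at each time by a theorem of Runge type. T.~Horsin \& O.~Kavian \cite{HK} studied this method with a view to computation. On a model problem they found that the $n$-th Fourier mode on $\gamma_t$ is amplified by a factor of order $e^{n\ell}$, where $\ell$ is the distance from $\gamma_t$ to $\Gamma$. They reported unsatisfactory simulations, and concluded that $\Gamma$ has to be near $\gamma_t$ for the problem to be tractable. Since a $C^k$ function is resolved within $\eps$ by the modes $n\lesssim\eps^{-1/k}$, one expects from their analysis a cost of order $\exp(\ell\eps^{-1/k})$. For Runge approximation itself, A.~R\"uland \& M.~Salo \cite{RS} have proved exponential upper bounds, and have shown that exponential growth cannot be avoided.

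We show that this exponential cost belongs to the method, and not to the control problem.
\medskip

The statements require a few definitions. We fix an open set $\OO\subset\subset\Omega$ whose closure is diffeomorphic to a closed ball, a compact set $K\subset\OO$, and a nonempty compact set $E$ contained in the interior of $K$. We denote by $\NN(E,\rho)$ the least number of closed balls of radius $\rho$ which cover $E$, and by $\Phi^X(s,t,\cdot)$ the flow of a vector field $X$ from time $s$ to time $t$. Given an integer $k\geq1$ and a number $A_0>0$, the set of targets is
\begin{multline*}
\FF_k:=\Big\{\Phi^X(0,1,\cdot)\;;\; X\in C([0,1];C^k(\R^N,\R^N)),\ \dv X=0,\\
{\rm supp}\,X(t)\subset K,\ \|X(t)\|_{C^k}\leq A_0\Big\}.
\end{multline*}

\begin{definition}\label{def:steer}
Let $\eta\geq0$. An {\it $\eta$-trajectory\/} of $u$ is an absolutely continuous curve $x:[0,t_0]\to\Omega$, with $t_0\leq T$, such that
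$$\int_0^{t_0}|\dot x(t)-u(t,x(t))|\,dt\leq\eta .$$
It is {\it complete\/} if $t_0=T$. The control $v$ {\it steers $E$ to $f$ with precision $\eps$ and tolerance $\eta$\/} if all $\eta$-trajectories issued from $E$ remain in $\OO$, and the complete ones satisfy $|x(T)-f(x(0))|\leq\eps$.
\end{definition}

For $\eta=0$ this says that the particles of $E$ stay in $\OO$, hence away from $\Gamma$, and end within $\eps$ of their targets. For $\eta>0$ the same remains true when $v$ is replaced by any control $v'$ with $\cost(v-v')\leq c\eta$, where $c>0$ depends only on $\Omega$ and $\OO$. Our main result is an upper bound.

\begin{theorem}\label{th:upper}
There is a number $m_0$, depending only on $N$, with the following property. For every $\kappa>0$ there exists $\eps_0>0$ such that, for $0<\eps<\eps_0$, $f\in\FF_k$ and $T>0$, some control $v\in C^\infty([0,T]\times\partial\Omega)$ with $v(0)=v(T)=0$ steers $E$ to $f$ with precision $\eps$ and tolerance $\eps^{m_0}$, and satisfies
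\begin{equation}\label{eq:upper}
\cost(v)\leq\eps^{-\kappa}\,\NN(E,\eps^{1/k}).
\end{equation}
Moreover, for each $q$, $\sup_t\|v(t)\|_{C^q(\partial\Omega)}$ is at most $C_q/T$ times the right hand side of \eqref{eq:upper}.
\end{theorem}

The set $E$ may have interior points, and each particle has its own target. In \cite{GH10,GH12,HK} only the shape of a surface is prescribed. Accordingly, we say that $v$ steers {\it the shape\/} of $E$ to $f(E)$, with precision $\eps$ and tolerance $\eta$, if all $\eta$-trajectories issued from $E$ remain in $\OO$, the complete ones end within $\eps$ of the set $f(E)$, and each point of $f(E)$ is within $\eps$ of $\Phi^u(0,T,E)$. This is weaker than Definition \ref{def:steer}.

\begin{theorem}\label{th:lower}
There exist $c,\eps_0>0$ such that the following holds for $0<\eps<\eps_0$, $0\leq\eta\leq1$ and $M\geq1$. If for every $f\in\FF_k$ some control of cost at most $M$ steers $E$ to $f$ with precision $\eps$ and tolerance $\eta$, then
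\begin{equation}\label{eq:lower}
M\,\min\Big\{\log\frac{2M}{\eta}\,,\ M+\log\frac1\eps\Big\}^{N+1}\geq c\,\NN(E,\eps^{1/k}).
\end{equation}
When $E$ is a smooth closed hypersurface, this holds even if only the shape of $E$ is steered.
\end{theorem}

Let $\CC(\eps,\eta)$ be the infimum of the numbers $M$ for which the hypothesis of Theorem \ref{th:lower} holds. The two theorems give at once:

\begin{corollary}\label{cor:sharp}
Assume that $\NN(E,\rho)=\rho^{-d+o(1)}$ as $\rho\to0$, with $d>0$. Then, for each fixed $m\geq m_0$ and as $\eps\to0$,
$$\CC(\eps,\eps^m)=\eps^{-\frac dk+o(1)},\qquad \eps^{-\frac{d}{(N+2)k}+o(1)}\leq\CC(\eps,0)\leq\eps^{-\frac dk+o(1)}.$$
The same holds, with $d=N-1$, for the control of the shape of a smooth Jordan curve or surface $E$.
\end{corollary}

Thus the exponent depends neither on the size of $\Gamma$ nor on its distance to the particles. For smooth data, as in \cite[Theorem 1.3]{HK}, the exponent vanishes, and the motion need not take place in a single set $\OO$.

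\begin{corollary}\label{cor:smooth}
Let $E\subset\Omega$ be diffeomorphic to a closed $N$-ball, and let $X\in C^\infty([0,1]\times\Omega,\R^N)$ be a divergence free field whose flow keeps $E$ in $\Omega$. For every $\kappa>0$ and every small enough $\eps$, there is a smooth control of cost at most $\eps^{-\kappa}$ whose flow keeps $E$ in $\Omega$ and satisfies $|\Phi^u(0,T,x)-\Phi^X(0,1,x)|\leq\eps$ for all $x\in E$.
\end{corollary}

Let us place these results among earlier ones. Approximate Lagrangian controllability has been extended to the Stokes equation \cite{GH16}, to the Navier--Stokes equation with Navier conditions \cite{LSZ}, and to perforated domains \cite{HLS}. On the torus, the whole flow map has been controlled approximately by V.~Nersesyan \cite{Ne}, using an interior force, and by A.~Agrachev \& B.~Kazandjian \cite{AK}, for a fixed field perturbed by translations. For abstract systems on groups of diffeomorphisms see \cite{AC}, and \cite{Ra} for the number of switchings. To our knowledge, no polynomial bound was known for the cost of the Lagrangian control of the Euler equation from the boundary.

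The proof uses several known ideas. The particles make excursions and come back, in the spirit of the return method of J.-M.~Coron \cite{Co}, and new directions are produced by conjugating one flow with another, as is usual in geometric control. Sums of directions are produced by the product formulas of M.~Suzuki \cite{Su} and H.~Yoshida \cite{Yo}; their use at arbitrarily high order to save powers of the precision comes from quantum simulation \cite{BACS}, and their link with control is studied in \cite{BBM}. The successive correction of errors is reminiscent of the Solovay--Kitaev algorithm \cite{DN}. The lower bound is a comparison of metric entropies \cite{KT}, as in N.~Mandache \cite{Ma}.
\medskip

Section \ref{sec:strokes} contains the tools. In Section \ref{sec:smooth} we realize smooth deformations at a cost which is an arbitrarily small power of the precision. In Section \ref{sec:small} we obtain the same cost for deformations of a very small cube, and we prove Theorem \ref{th:upper} and Corollary \ref{cor:smooth}. Theorem \ref{th:lower} is proved in Section \ref{sec:lower}.

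%%%%%%%%%%%%%%%%%%%%%%%
\section{Controls made of successive strokes}\label{sec:strokes}

By Moser's argument with boundary \cite{DM}, there is a smooth diffeomorphism $\Theta$ with Jacobian $1$ from a ball $\{|y|\leq R\}$ onto $\overline\OO$. For $s=0,\dots,10$ put $\OO_s:=\Theta(\{|y|<R-sd_1\})$, with $d_1>0$ so small that $K\subset\OO_{10}$. Choose $d_0>0$ such that the $10d_0$-neighborhood of $\OO_{s+1}$ lies in $\OO_s$ for $s\leq9$. Let $\BB$ be a ball centered at $0$ which contains the $1$-neighborhoods of $\Omega$ and of $\{|y|\leq R\}$.

\subsection{Flows and potentials}
The flow of a stationary field $V$ is written $e^{tV}$. If $\Phi$ is a diffeomorphism and $\Phi^*V:=(D\Phi)^{-1}V\circ\Phi$, then $e^{t\Phi^*V}=\Phi^{-1}\circ e^{tV}\circ\Phi$. If $\Phi(t)$ is the flow of $X(t)$, then the flow of $X(t)+Y(t)$ is $\Phi(t)\circ G(t)$, where $G$ is the flow of $\Phi(t)^*Y(t)$. We shall also use the following consequence of Gronwall's lemma and of a dilation of the space variable. If $G$ is the flow of $Y$ on $[0,1]$, $\ell>0$ and $\delta\leq1$, then
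\begin{equation}\label{eq:flow}
\begin{split}
&\|D^qY(t)\|_\infty\leq C_q\delta\ell^{1-q}\ \mbox{ for all }q\geq1\\
&\qquad\Longrightarrow\quad \|D^q(G(t)^{\pm1}-\id)\|_\infty\leq C_q'\delta\ell^{1-q}\ \mbox{ for all }q\geq1 .
\end{split}
\end{equation}

Put $\nabla^\perp_{ij}\varphi:=\partial_j\varphi\,e_i-\partial_i\varphi\,e_j$. A {\it potential\/} of $V$ is an antisymmetric matrix field $H$ such that $V=\dv H:=\sum_{i<j}\nabla_{ij}^\perp H_{ij}$. If $\det D\Phi=1$, then $\Phi^*H:=(D\Phi)^{-1}(H\circ\Phi)(D\Phi)^{-T}$ is a potential of $\Phi^*V$. Poincar\'e's homotopy formula on a ball, transported by $\Theta$, provides a potential for each divergence free field on $\overline{\OO_s}$, through a linear operator bounded on every $C^q$.

Given a large parameter $L$, we call a family of functions or fields $F$ {\it moderate\/} if
$$\|F\|_{C^q}\leq C_qL^{B(q+1)}\qquad\mbox{for all }q\geq0 .$$
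Moderate families are stable under products, derivatives, compositions and sums of $L^B$ terms. The parameter $L$ will be $h^{-\theta}$ or $\eps^{-\theta}$, with $\theta>0$ small. Exponents denoted by $B,B'$ may grow from line to line, but {\it they never depend on $\theta$, on $q$, or on the order $p$ of the approximation formulas used below}. Multiplicative constants, and the thresholds for $h$ and $\eps$, may depend on these parameters.

\subsection{Strokes}
As in \cite[Section 2]{HK}, we push $\partial\Omega$ outwards near a relative interior point of $\Gamma$. This gives a smooth domain $\widetilde\Omega\supset\Omega$ and a ball $\omega\subset\subset\widetilde\Omega\setminus\overline\Omega$. For $w\in L^2(\omega)$ of zero mean, let $\psi_w$ solve $-\Delta\psi_w=w$ in $\widetilde\Omega$, with the homogeneous Neumann condition. The field $\nabla\psi_w$, restricted to $\Omega$, is called a {\it stroke}, of {\it price\/} $1+\|w\|_{L^2}$. Its normal trace on $\partial\Omega$ has zero mean and is supported in $\Gamma$, and $\|\nabla\psi_w\|_{C^q(\overline\Omega)}\leq C_q\|w\|_{L^2}$.

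The next lemma is a variant of \cite[Theorem 3]{RS}, and has a similar proof.

\begin{lemma}\label{lem:runge}
There is $\mu>0$ such that, for $0<\delta<1$ and every harmonic function $\varphi$ on $\Omega$ with $|\varphi|\leq1$, one can find $w$ with $\|w\|_{L^2}\leq C\delta^{-\mu}$ and $\|\nabla\psi_w-\nabla\varphi\|_{C^q(\overline\OO)}\leq C_q\delta$ for all $q$.
\end{lemma}

\begin{proof}
Take $\OO\subset\subset\OO'\subset\subset\Omega$ with $\overline{\OO'}$ a smoothly embedded ball, so that $\widetilde\Omega\setminus\overline{\OO'}$ is connected. Let $\mathcal Rw$ be the restriction of $\psi_w$ to $\OO'$, normalized to have zero mean. For $g\in L^2(\OO')$ of zero mean, $\mathcal R^*g$ is the restriction to $\omega$ of the solution $\zeta$ of the Neumann problem $-\Delta\zeta=g$ in $\widetilde\Omega$, normalized by $\int_\omega\zeta=0$. We have $\|\zeta\|_{L^2(\widetilde\Omega)}\leq C\|g\|$.

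Let $\chi\in C_c^\infty(\Omega)$ be equal to $1$ near $\overline{\OO'}$. Then $\int g\varphi=-\int\zeta\,\Delta(\chi\varphi)$. The function $\Delta(\chi\varphi)$ is bounded by a constant, and is supported in a fixed compact subset of $\widetilde\Omega\setminus\overline{\OO'}$, where $\zeta$ is harmonic. The three balls inequality, applied along chains of balls starting in $\omega$ (see \cite{ARRV}), gives $\alpha\in(0,1)$ such that
$$\Big|\int g\varphi\Big|\leq C\|\mathcal R^*g\|^\alpha\|g\|^{1-\alpha}\leq\delta\|g\|+C\delta^{-\mu}\|\mathcal R^*g\|,\qquad\mu:=\frac{1-\alpha}\alpha .$$
The right hand side is the support function of the closed convex set $\{e+\mathcal Rw\,;\,\|e\|\leq\delta,\ \|w\|\leq C\delta^{-\mu}\}$. By the Hahn--Banach theorem this set contains $\varphi_{|\OO'}$ minus its mean. Interior estimates for harmonic functions finish the proof.
\end{proof}

\subsection{Composing strokes}
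A {\it program\/} is a finite sequence of strokes, each acting during one unit of time. Its price is the sum of their prices. A map $g$ is {\it $(P,\delta,\eta)$-realizable on\/} a set $F\subset\OO$ if some program of price at most $P$ steers $F$ to $g$ with precision $\delta$ and tolerance $\eta$.

\begin{lemma}\label{lem:chain}
Let $g_1,\dots,g_Q$ be maps of $\R^N$ such that all the partial products $g_j\circ\dots\circ g_i$, $i\leq j$, are $\Lambda$-Lipschitz on $\BB$, where $\Lambda\geq1$ and $Q\Lambda\delta\leq1$. If each $g_i$ is $(P,\delta,\eta)$-realizable on the $Q\Lambda\delta$-neighborhood of $g_{i-1}\circ\dots\circ g_1(F)$, then $g_Q\circ\dots\circ g_1$ is $(QP,Q\Lambda\delta,\eta)$-realizable on $F$.
\end{lemma}

\begin{proof}
Concatenate the programs. Let $z_i$ be the position after the $i$-th program of an $\eta$-trajectory with $z_0\in F$. If $z_i\in\OO$ and $|z_i-g_i(z_{i-1})|\leq\delta$ for $i\leq j$, a telescoping sum gives $|z_j-g_j\circ\dots\circ g_1(z_0)|\leq j\Lambda\delta$. So the hypothesis on $g_{j+1}$ applies to the next piece of the curve, which is again an $\eta$-trajectory. The lemma follows by induction.
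\end{proof}

\begin{lemma}\label{lem:sum}
For each integer $p\geq1$ there is a constant $C_p$ with the following property. Let $W,W_1,\dots,W_J$ be smooth fields on $\R^N$ such that $e^{tW}$ is $\Lambda$-Lipschitz for $0\leq t\leq1$, and
$$\sum_{j=1}^J\|D^qW_j\|_\infty\leq b\,\ell^{1-q}\qquad(0\leq q\leq p+1),$$
where $\ell\leq1\leq b$. Let $\nu\geq b$ be an integer, and assume that
$$\delta':=C_p\,\nu\Lambda\big(J\delta+(b/\nu)^{p+1}\big)\leq1 .$$
Let $F'$ be the neighborhood of radius $2\delta'+C_pb\ell/\nu$ of $\bigcup_{0\leq t\leq1}e^{tW}(F)$. If $W=\sum_jW_j$ on $F'$, and each $e^{\tau W_j}$ with $|\tau|\leq C_p/\nu$ is $(P,\delta,\eta)$-realizable on $F'$, then $e^W$ is $(C_p\nu JP,\delta',\eta)$-realizable on $F$.
\end{lemma}

\begin{proof}
Let $S_2(\tau)$ be the product of the maps $e^{\tau W_j/2}$ in the order $1,\dots,J,J,\dots,1$, and set
$$S_{2i+2}(\tau):=S_{2i}(\gamma_i\tau)\circ S_{2i}((1-2\gamma_i)\tau)\circ S_{2i}(\gamma_i\tau),\qquad\gamma_i:=\big(2-2^{1/(2i+1)}\big)^{-1}.$$
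By \cite{Su,Yo}, the Taylor expansions at $\tau=0$ of $S_{2i}(\tau)$ and of $e^{\tau\sum W_j}$ agree up to order $2i$. Take $S:=S_{2i}$ with $i=\lceil p/2\rceil$; it has at most $C_pJ$ factors.

Suppose first that $\ell=1$. Then $S(\tau)$ is the time one map of a field $\tau Y(s)$ with $\int_0^1\|Y(s)\|_{C^{p+1}}ds\leq C_pb$. Hence its derivatives of order at most $p+1$ with respect to the parameter $\tau b\in[0,1]$ are bounded by $C_p$. The same is true of $e^{\tau\sum W_j}$. Taylor's formula, and a dilation when $\ell<1$, yield
$$\big\|S(1/\nu)-e^{\nu^{-1}\sum W_j}\big\|_\infty\leq C_p\ell\,(b/\nu)^{p+1}.$$
The partial products of $S(1/\nu)$ are $C_p$-Lipschitz and move points by at most $C_pb\ell/\nu$. By Lemma \ref{lem:chain}, $e^{W/\nu}$ is therefore realizable on the $\delta'$-neighborhood of $\bigcup_te^{tW}(F)$, with price $C_pJP$, precision $C_p(J\delta+(b/\nu)^{p+1})$ and tolerance $\eta$. We apply Lemma \ref{lem:chain} again to $\nu$ copies of this map.
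\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%
\section{Realizing smooth deformations}\label{sec:smooth}

In this section $h>0$ is a small parameter, and $n:=\log(1/h)$. The exponents $C$ in powers of $h$ depend only on $\Omega,\Gamma,\OO$ and $K$.

\begin{proposition}\label{prop:smooth}
There exists $C_0\geq1$ with the following property. For all $B,m\geq1$ there is $\theta_0>0$ such that, if $L=h^{-\theta}$ with $0<\theta\leq\theta_0$, and $V$ is a divergence free field on $\overline\OO$ satisfying
$$\|V\|_{C^q}\leq C_qL^{B(q+1)}\ \mbox{ for all }q,\qquad\|V\|_{C^1}\leq C/L,$$
then, for $h$ small uniformly in $V$, the map $e^V$ is $(h^{-C_0},h^m,h^{m+C_0})$-realizable on $\OO_5$.
\end{proposition}

The point is that $C_0$ does not depend on $m$. In Lemma \ref{lem:runge}, the precision $h^m$ has price $h^{-\mu m}$.

\subsection{Constructing small vortices}
For $c\in2\BB$ and $i<j$ we call {\it vortex\/} the field
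$$Z(x):=\frac1{2n}\nabla_{ij}^\perp e^{-n|x-c|^2}=e^{-n|x-c|^2}\big((x_i-c_i)e_j-(x_j-c_j)e_i\big).$$
Its flow rotates $x-c$ in the $(i,j)$-plane by the angle $te^{-n|x-c|^2}$. Up to a small error $Z$ has only frequencies $O(n)$, whereas its flow creates arbitrarily high frequencies.

\begin{lemma}\label{lem:vortex}
Let $Z$ be a vortex, or one of the constant fields $e_l$. For small $h$ there are a smooth divergence free field $\widetilde Z$ on $\R^N$ and strokes $u_j,u_j'$, $1\leq j\leq J\leq1/h$, of price at most $h^{-C}$, such that
$$\|\widetilde Z-Z\|_{C^q(\R^N)}\leq C_qh,\qquad\widetilde Z=\sum_{j=1}^J(e^{u_j'})^*u_j\ \mbox{ on }\OO_2 .$$
Moreover $\|u_j'\|_{L^\infty(\OO)}\leq d_0$ and $\|u_j'\|_{C^q(\overline\OO)}\leq C_q$.
\end{lemma}

\begin{proof}
{\bf Step 1.} Let $Z$ be a vortex. Periodize the Gaussian with a large fixed period, and keep the Fourier modes $|\xi|\leq4n$. The coefficients are $O(e^{-|\xi|^2/4n})$. So, up to $O(h^2)$ in every $C^q(\BB)$, the field $Z$ is the real part of a combination with bounded coefficients of $O(n^N)$ fields $e^{{\rm i}\xi\cdot x}{\bf b}$, where $1/C\leq|\xi|\leq4n$ and ${\bf b}$ is a real unit vector orthogonal to $\xi$.

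Fix one of them. Put ${\bf a}:=\xi/|\xi|$, $s:={\bf a}\cdot x$, $y:={\bf b}\cdot x$, and
$$V_\beta(x):=e^{|\xi|({\rm i}s+\beta y)}({\bf b}+{\rm i}\beta{\bf a}),$$
so that our field is $V_0$. For $\beta>0$, consider the harmonic functions
$$\varphi_\beta:=|\xi|^{-1}e^{\sqrt\beta\,|\xi|({\rm i}s+y)},\qquad\varphi_\beta':=\tfrac14(y^2-s^2)\log\beta .$$
The map $A_\beta:=e^{\nabla\varphi_\beta'}$ acts by $(s,y)\mapsto(s/\sqrt\beta,\sqrt\beta\,y)$, and one checks that
$$V_\beta=A_\beta^*\nabla\varphi_\beta .$$

\noindent{\bf Step 2.} We recover $V_0$ by extrapolation from values of $\beta$ near $1$. Fix $\sigma\in(0,1)$ such that $|\nabla\varphi_\beta'|\leq d_0/2$ on $\BB$ for $1\leq\beta\leq1+\sigma$. Let $\beta_l:=1+\sigma l/Q$ for $0\leq l\leq Q$, and let $c_l$ be the values at $0$ of the Lagrange polynomials of these nodes. Then
$$\sum_l|c_l|\leq\Big(\frac{2Q}\sigma\Big)^Q\sum_l\frac1{l!\,(Q-l)!}\leq\Big(\frac{4e}\sigma\Big)^Q .$$
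The function $V_\beta(x)$ is entire, and is bounded by $e^{Cn}$ for $|\beta|\leq6$ and $x$ in a complex neighborhood of $\BB$. The remainder formula for interpolation and Cauchy's inequalities give
$$\Big\|V_0-\sum_lc_lV_{\beta_l}\Big\|_{C^q(\BB)}\leq\frac{2^{Q+1}}{(Q+1)!}\sup_{0\leq\beta\leq2}\|\partial_\beta^{Q+1}V_\beta\|_{C^q(\BB)}\leq C_q2^{-Q}e^{Cn}.$$
With $Q=\lceil C'n\rceil$ and $C'$ large, this is $O(h^3)$, while $\sum|c_l|\leq h^{-C}$. Thus, up to $O(h^2)$, the field $Z$ is a sum of $O(n^{N+1})$ fields $A_\beta^*\nabla\varphi$, with $\varphi$ real, harmonic and bounded by $h^{-C}$ on $\BB$. This is trivially true for $Z=e_l$ as well.
\smallskip

\noindent{\bf Step 3.} By Lemma \ref{lem:runge}, with $\delta$ a large fixed power of $h$, we replace each $\nabla\varphi$ and each $\nabla\varphi_\beta'$ by a stroke of price at most $h^{-C}$. We obtain a divergence free field $W=\sum_j(e^{u_j'})^*u_j$ on $\overline{\OO_1}$, with $W-Z=O(h)$ in every $C^q(\overline{\OO_1})$. Write $W-Z=\dv H$ with $H=O(h)$, and set $\widetilde Z:=Z+\dv(\chi H)$, where $\chi\in C_c^\infty(\OO_1)$ equals $1$ on $\OO_2$.
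\end{proof}

\begin{lemma}\label{lem:U}
There is $\theta_1>0$ such that the following holds. Let $Z$ be a vortex, $|t|\leq h^{-\theta_1}$, $\lambda:=n(1+|t|)$, and
\begin{equation}\label{eq:U}
U:=(e^{t\widetilde Z})^*\widetilde e_l .
\end{equation}
Then, on $\R^N$ and for small $h$,
\begin{equation}\label{eq:Uest}
\|U-(e^{tZ})^*e_l\|_{C^q}\leq C_qh\lambda^{B(q+1)},\qquad\|U\|_{C^q}\leq C_qh^{-q-1}.
\end{equation}
For each $m\geq1$, if $h$ is small and $|\tau|\leq h$, the map $e^{\tau U}$ is $(h^{-C},h^m,h^{m+C})$-realizable on $\OO_4$, with $C$ independent of $m$.
\end{lemma}

\begin{proof}
The explicit form of $e^{tZ}$ shows that $\|D^qe^{\pm tZ}\|_\infty\leq C_q\lambda^q$ for $q\geq1$. A point at distance $\rho$ from $c$ is moved by at most $\rho\min\{2,e^{n(\theta_1-\rho^2)}\}$. Distinguishing the cases $\rho^2\leq2\theta_1$ and $\rho^2>2\theta_1$, we see that this is less than $d_0/2$ if $\theta_1$, and then $h$, are small.

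We have $e^{t\widetilde Z}=e^{tZ}\circ G$, where $G$ is the time one map of $s\mapsto t(e^{stZ})^*(\widetilde Z-Z)$. This field is $O(h\lambda^{B(q+1)})$ in $C^q$. For $\theta_1$ small, \eqref{eq:flow} applies with $\ell=\lambda^{-B}$ and $\delta=h\lambda^{2B}$, and gives the same bound for $G-\id$. After a further reduction of $\theta_1$ we obtain \eqref{eq:Uest}. We also see that $e^{\pm t\widetilde Z}$ is $h^{-1}$-Lipschitz and moves points by less than $d_0$.

To realize $e^{t\widetilde Z}$ on $\OO_3$, we use Lemma \ref{lem:sum} with $W=t\widetilde Z$ and $W_j=t\chi\,(e^{u_j'})^*u_j$, where $\chi$ is as in the previous proof. For any given $p$ and small $h$ we may take $\ell=1$, $b=h^{-C}$ with $C$ independent of $p$, and $\nu=\lceil b/h\rceil$. On the set $F'$ we have
$$e^{\tau W_j}=e^{-u_j'}\circ e^{\tau tu_j}\circ e^{u_j'} .$$
The three strokes on the right are bounded in $C^1(\overline\OO)$, and their exact trajectories stay in $\OO_1$. By Gronwall's lemma, $e^{\tau W_j}$ is $(h^{-C},C\eta,\eta)$-realizable on $F'$ for all small $\eta$. Lemma \ref{lem:sum} gives the price $C_ph^{-C}$ and the precision $C_ph^{-C}(\eta+h^{p+1})$. We take $\eta=h^{m+C+1}$ and $p$ large. Since $C_p\leq1/h$ for small $h$, the map $e^{t\widetilde Z}$ is $(h^{-C},h^m,h^{m+C})$-realizable on $\OO_3$, for a larger $C$ independent of $m$.

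The same argument applies to $e^{\tau\widetilde e_l}$ for $|\tau|\leq h$. Finally $e^{\tau U}=e^{-t\widetilde Z}\circ e^{\tau\widetilde e_l}\circ e^{t\widetilde Z}$, and we conclude by Lemma \ref{lem:chain}.
\end{proof}

\subsection{Decomposition of a moderate field}

\begin{lemma}\label{lem:decomp}
Let $L=h^{-\theta}$, and let $V$ be a moderate divergence free field on $\overline\OO$, with exponent $B$. There is $B'$, depending only on $B$ and $N$, such that if $B'\theta\leq\theta_1$ and $h$ is small, then
$$V=\sum_{j=1}^J\alpha_jU_j+hV'\qquad\mbox{on }\overline\OO .$$
Here $J,|\alpha_j|\leq L^{B'}$, the $U_j$ are of the form \eqref{eq:U}, and $V'$ is divergence free and moderate with exponent $B'$.
\end{lemma}

\begin{proof}
Call a term negligible if it is $O(L^{-p})$ in $C^q(\BB)$ for all $p,q$. Such a term is $O(h)$ in every $C^q$, and can be put in $hV'$.

Using a potential, we may assume that $V=\nabla_{12}^\perp H$ with $H$ scalar and moderate. Extend $H$ to $\R^N$ by an operator bounded on every $C^q$, integrate in $x_1$, and cut off. This gives $H=\partial_1\varphi$ on $\overline\OO$, with $\varphi\in C_c^\infty(2\BB)$ moderate.

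Let $\varrho_0$ be a Schwartz function on $\R$ such that the Fourier transform of $y\mapsto\varrho_0(|y|^2)$ on $\R^N$ equals $1$ near the origin. Let $\chi\in C_c^\infty(-1,1)$ equal $1$ near $0$. With $r:=L^{-B-1}$, where $B$ is now the exponent of $\varphi$, put
$$\Xi_0(s):=r^{-N}\varrho_0(s/r^2)\chi(ns),\qquad\Xi(y):=\Xi_0(|y|^2).$$
Without the factor $\chi$, this kernel has integral $1$ and all its other moments vanish. The factor $\chi$ changes it only for $|y|\geq c/\sqrt n\geq r\sqrt L$. By Taylor's formula, $\varphi-\Xi*\varphi$ is negligible. Moreover
$$\partial_1\Xi(y)=y_1F(e^{-n|y|^2}),\qquad F(z):=2\,\Xi_0'\Big(-\frac{\log z}n\Big),$$
and $F$ is real, moderate and supported in $[1/e,e]$. Write $F(z)=\int\widehat F(t)e^{{\rm i}tz}dt$.

Let $Z_c$ be the vortex with center $c$ in the $(1,2)$-plane, and let $g_{t,c}$ be the affine function
$$g_{t,c}(x):={\rm Re}\big[\widehat F(t)\big(x_1-c_1+{\rm i}(x_2-c_2)\big)\big].$$
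The flow $e^{tZ_c}$ multiplies $x_1-c_1+{\rm i}(x_2-c_2)$ by $\exp({\rm i}te^{-n|x-c|^2})$. Hence $\partial_1\Xi(x-c)=\int g_{t,c}(e^{tZ_c}x)\,dt$. This flow preserves each plane parallel to $(e_1,e_2)$, and the area in it. So, up to a negligible term,
\begin{equation}\label{eq:repr}
V=\iint\varphi(c)\,(e^{tZ_c})^*\big(\nabla_{12}^\perp g_{t,c}\big)\,dt\,dc\qquad\mbox{on }\overline\OO,
\end{equation}
where $\nabla_{12}^\perp g_{t,c}$ is a constant combination of $e_1$ and $e_2$.

We have $|\widehat F(t)|\leq C_pL^{B(p+1)}(1+|t|)^{-p}$ for all $p$. Thus a smooth truncation of \eqref{eq:repr} to $|t|\leq L^{B+1}$ causes a negligible error. The integrand is then compactly supported in $(t,c)$, and moderate in $(t,c,x)$. By Poisson's summation formula, its Riemann sum with mesh $L^{-B'}$ differs from the integral by a negligible term, if $B'$ is large enough. In this sum we replace each $(e^{tZ_c})^*e_l$ by the field \eqref{eq:U}. By \eqref{eq:Uest}, the error is $h$ times a moderate field. Finally, $V'$ is divergence free because $V$ and the $U_j$ are.
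\end{proof}

\subsection{Proof of Proposition \ref{prop:smooth}}
\begin{proof}
Apply Lemma \ref{lem:decomp} to $V$, then to $V'$, and so on, $\lceil m\rceil+2$ times. The exponents which occur depend only on $B$, $m$ and $N$. If $\theta_0$ is small enough we obtain
$$\Big\|V-\sum_{j=1}^J\alpha_jU_j\Big\|_{C^1(\overline\OO)}\leq h^{m+1},\qquad J\leq1/h,\quad|\alpha_j|\leq1/h .$$
Let $W_j:=\alpha_jU_j$ and $W:=\chi\sum_jW_j$, where $\chi\in C_c^\infty(\OO)$ equals $1$ on $\OO_1$. Then $\|W\|_{C^1}\leq C/L$, and $|e^W-e^V|\leq Ch^{m+1}$ on $\OO_5$.

By \eqref{eq:Uest}, for any $p$ and small $h$, Lemma \ref{lem:sum} applies with $\ell=h$, $b=h^{-5}$, $\nu=\lceil h^{-6}\rceil$, $\Lambda=2$ and $F=\OO_5$. Lemma \ref{lem:U} realizes the maps $e^{\tau W_j}$ on $\OO_4$ with price $h^{-C}$, precision $h^{m+9}$ and tolerance $h^{m+9+C}$. Taking $p\geq m+7$, we realize $e^W$ on $\OO_5$ with price $h^{-C-8}$, precision $h^{m+1}$ and the same tolerance. The proposition follows with $C_0:=C+9$.
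\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%
\section{Acting at small scales}\label{sec:small}

From now on $L=\eps^{-\theta}$. We use $\Theta$ as a system of coordinates, so that the sets $\OO_s$ are round balls centered at $0$. Precisions are measured in these coordinates, which changes them by a bounded factor. Tolerances keep their original meaning. Lemmas \ref{lem:chain} and \ref{lem:sum} hold with the same proofs.

We say that a class of maps, depending on $\eps$ and $\theta$, is {\it cheap on $F$\/} if for all $\kappa>0$ and $m\geq1$ there is $\theta_0>0$ such that, for $0<\theta\leq\theta_0$ and $\eps$ small, all its members are $(\eps^{-\kappa},\eps^m,\eps^{m+C})$-realizable on $F$. Here $C$ is required to depend only on $N$. Proposition \ref{prop:smooth}, with $h=\eps^{\kappa/C_0}$, $\kappa\leq1$, and with $m$ replaced by $(m+1)C_0/\kappa$, shows that
\begin{equation}\label{eq:cheap}
\begin{array}{l}
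\mbox{the maps $e^V$, with $V$ moderate and divergence free on $\overline\OO$}\\
\mbox{and $\|V\|_{C^1}\leq1/L$, are cheap on $\OO_5$.}
\end{array}
\end{equation}
Losing a factor $L^B$ in the price or in the precision does not affect cheapness, since $\theta$ is chosen after $B$.

\subsection{Thin shears}
Let $\eps^2\leq r\leq1$. A {\it thin shear\/} is a map
$$g(x)=x+r\,a\Big(\frac{x_i-c}r\Big)e_j,\qquad i\neq j,\quad c\in\R,$$
where $a$ is moderate, $|a|\leq1/L$, and $a$ is constant on each of the half lines $(-\infty,-2]$ and $[2,\infty)$. When $N=2$ we require these constants to be zero. The width $r$ may be much smaller than the scales $L^{-B}$ covered by \eqref{eq:cheap}. We shall widen the layer by a hyperbolic flow, which takes only a logarithmic time.

\begin{lemma}\label{lem:shear}
Thin shears are cheap on $\OO_6$.
\end{lemma}

\begin{proof}
Let $s_0$ be a smooth odd function with $s_0(y)=y$ for $|y|\leq1$, $0\leq s_0'\leq1$, and $s_0'(y)=0$ for $|y|\geq2$. Put $y:=x_i-c$. Choose $l\notin\{i,j\}$ if $N\geq3$, and $l=j$ if $N=2$. The field
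$$Y(x):=L^{-1}s_0(Ly)\,e_i-s_0'(Ly)\,x_l\,e_l$$
is divergence free, and moderate on $\overline\OO$. Its flow acts by
$$(y,x_l)\mapsto\big(\sigma_t(y),\,x_l/\sigma_t'(y)\big),$$
where $\sigma_t$ is the flow of $L^{-1}s_0(L\,\cdot)$ on $\R$. For $t\geq0$ we have $1\leq\sigma_t'\leq e^t$ and $|\sigma_t(y)-y|\leq2t/L$, and $\sigma_t(y)=e^ty$ when $|y|\leq e^{-t}/L$.

Let $\lambda:=\max\{1,1/(2rL)\}$ and $t_*:=\log\lambda\leq2\log(1/\eps)$. Then $\sigma_{t_*}(y)=\lambda y$ for $|y|\leq2r$. Since $\sigma_{t_*}$ is increasing,
$$a\big(\sigma_{t_*}(y)/(\lambda r)\big)=a(y/r)\qquad\mbox{for all }y\in\R .$$
Let $V:=r'a(y/(\lambda r))e_j$, with $r'=r$ if $N\geq3$, and $r'=r/\lambda$ if $N=2$. This field is moderate, because $\lambda r\geq1/(2L)$, and we have exactly
\begin{equation}\label{eq:magnify}
g=e^{-t_*Y}\circ e^V\circ e^{t_*Y}.
\end{equation}
For $N=2$ we have used here that $\sigma_{t_*}'=\lambda$ wherever $a(y/r)\neq0$.

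Cut each of the three flows in \eqref{eq:magnify} into $\lceil L^B\rceil$ equal steps, so that \eqref{eq:cheap} applies to each step. Along the forward flow of $Y$, the quantity $|x_l|$ does not increase, and $x_i$ moves by at most $2t_*/L=o(1)$. The flow of $V$ moves points by at most $1/L$. During the last flow, the point issued from $x$ runs through the points $e^{tY}(g(x))$, $0\leq t\leq t_*$. So points of $\OO_6$ always stay within $o(1)$ of $\OO_6$.

Finally $|\sigma_t''|\leq CLe^{2|t|}$ for all real $t$, and $\lambda\leq\eps^{-2}$. Hence, for small $\theta$, all partial products are $\eps^{-C}$-Lipschitz on $\BB$, with an absolute exponent $C$. Lemma \ref{lem:chain} gives the result.
\end{proof}

\subsection{Deformations of a small cube}
For $\eps^2\leq r\leq1$, we say that a potential $H$ on $\R^N$ is {\it of size $\delta$ at scale $r$\/} if $\|D^qH\|_\infty\leq C_q\delta r^{2-q}$ for all $q\geq0$. In the variable $x/r$ this means that the potential is $O(\delta)$ in every $C^q$. A {\it cell map\/} is a map $e^{\dv H}$, where $H$ is of size $1/L$ at scale $r$ and is supported in a cube $c+r[-1,1]^N$.

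\begin{lemma}\label{lem:cell}
Cell maps are cheap on $\OO_7$.
\end{lemma}

\begin{proof}
We compute in the variable $y=(x-c)/r$, in which the potential is $r^{-2}H(c+ry)$. Expand it in Fourier series on $(-\pi,\pi)^N$, keep the modes $|\xi|\leq L$, and multiply by $\prod_l\chi(y_l)$, where $\chi\in C_c^\infty(-2,2)$ equals $1$ on $[-1,1]$. Up to an error which is $O(L^{-p})$ in $C^1(\R^N)$ for every $p$, the field becomes a combination, with at most $L^B$ coefficients of size at most $L^B$, of fields
$$\nabla_{ij}^\perp\big(a_1(y_1)\cdots a_N(y_N)\big).$$
Here each $a_l\in C_c^\infty(-2,2)$ is moderate, and normalized so that $|a_l|\leq L^{-2}$. To fix the notation let $(i,j)=(1,2)$.

For $2\leq l\leq N$ set $V_l:=a_l(y_l)\cdots a_N(y_N)\,e_{l-1}$. The flow of $V_N$, for times at most $1$ in absolute value, consists of thin shears. For $2\leq l\leq N-1$, let $T_l$ be the thin shear which adds $\int_{-\infty}^{y_l}a_l$ to $y_{l-1}$. Since $(DT_l)^{-1}e_l=e_l-a_l(y_l)e_{l-1}$, we have
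$$V_l=V_{l+1}-T_l^*V_{l+1}.$$
Let $S_\tau$ be the thin shear which adds $\tau a_1(y_1)$ to $y_2$. A direct computation gives
$$\frac d{d\tau}\Big|_{\tau=0}S_\tau^*V_2=\nabla_{12}^\perp(a_1\cdots a_N).$$
The field $S_\tau^*V_2$ is moderate in $(\tau,y)$ for $|\tau|\leq1$, say with exponent $B$. Replace the derivative by the finite difference formula of order $p$ with nodes $0,\tau_0,\dots,p\tau_0$, where $\tau_0=L^{-B-1}$. The error in $C^1(\R^N)$ is at most $C_pL^{3B-p}$.

Taking $p$ large, we have thus approximated our field within $\eps^{m+1}$ in $C^1(\R^N)$ by
$$W=\sum_{j=1}^JW_j,\qquad W_j=\alpha_j\Phi_j^*V^{(j)},\qquad J,|\alpha_j|\leq L^B,$$
where $V^{(j)}$ is of the same type as $V_N$, and $\Phi_j$ is a product of at most $N-1$ thin shears. For $|\tau\alpha_j|\leq1$, the map $e^{\tau W_j}$ is a product of at most $2N-1$ thin shears. Each of these is $L^B$-Lipschitz and moves points by at most $1/L$. By Lemmas \ref{lem:chain} and \ref{lem:shear}, the maps $e^{\tau W_j}$ are cheap on a fixed neighborhood of $\overline{\OO_7}$.

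In the variable $x$ we have $\sum_j\|D^qW_j\|_\infty\leq C_qr^{1-q}L^{B(q+1)}$. We conclude by Lemma \ref{lem:sum}, with $\ell=rL^{-B}$, $b=L^{2B+1}$, $\nu=\lceil Lb\rceil$, $\Lambda=2$, and $p$ so large that $\nu L^{-p}\leq\eps^{m+1}$.
\end{proof}

The next lemma removes the dependence on time. It requires no differentiability in $t$.

\begin{lemma}\label{lem:average}
Let $H(t)$, $0\leq t\leq1$, depend continuously on $t$ and be of size $\delta\leq1$ at scale $r$, uniformly in $t$. For each $p$, the time one map of $\dv H(t)$ is within $C_p\delta^p$, in the uniform norm, of a product $e^{\dv H_1}\circ\dots\circ e^{\dv H_p}$, where the $H_i$ are stationary and of size $\delta$ at scale $r$.
\end{lemma}

\begin{proof}
We may assume that $r=1$. Let $H_1:=\int_0^1H(t)dt$, and let $G_s(t)$ be the flow of $\dv(H_1+s(H(t)-H_1))$. By variation of constants, $\partial_sG_s(1)=DG_s(1)\dv R_s$, where
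$$R_s:=\int_0^1G_s(t)^*\big(H(t)-H_1\big)\,dt .$$
Since $G_s(t)-\id=O(\delta)$ in every $C^q$, and $H-H_1$ has zero mean in time, $R_s$ is of size $\delta^2$. Now $G_s':=e^{-\dv H_1}\circ G_s(1)$ is the flow, in the time $s$, of the field $((G_s')^{-1})^*\dv R_s$, which has a potential of size $\delta^2$. The map to be approximated is $e^{\dv H_1}\circ G_1'$. We repeat the argument with $G_1'$, and stop after $p$ steps.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}
\begin{proof}
We may assume that $\kappa\leq1$. Let $m:=N+4$. Choose $\theta$ so small that $L^{3N+5}\leq\eps^{-\kappa/4}$, and that cell maps are $(\eps^{-\kappa/2},\eps^m,\eps^{m_0})$-realizable on $\OO_7$. Here $m_0=m+C$ depends only on $N$. Write $\NN:=\NN(E,\eps^{1/k})\leq C\eps^{-N}$. In our coordinates, $f$ is still the time one map of a divergence free field $X$, supported in $K$ and bounded in $C^k$ by a constant. Covering numbers change only by a bounded factor.
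\smallskip

\noindent{\bf Step 1.} We split $f$ into scales. Let $r_j:=L^{-j}$, and let $J$ be the first index such that $r_J\leq\eps^{1/k}/L$. Then $J\leq2+1/\theta$ and $r_J\geq\eps^{1/k}L^{-2}\geq\eps^2$. Let $\varrho$ be a smooth even kernel supported in the unit ball, with integral $1$ and vanishing moments of orders $1,\dots,k-1$. Put $\varrho_s:=s^{-N}\varrho(\cdot/s)$, $X_0:=0$, and $X_j:=\varrho_{r_j}*X$ for $j\geq1$. Then, for $j\geq1$,
$$\|X_j-X\|_\infty\leq Cr_j^k,\qquad\|D^qX_j\|_\infty\leq C_qr_j^{1-q}\quad(q\geq1).$$
By \eqref{eq:flow}, the flow $\Phi_j(t)$ of $X_j$ satisfies $\|D^q\Phi_j(t)^{\pm1}\|_\infty\leq C_qr_j^{1-q}$ for $q\geq1$. With $G_j(t):=\Phi_{j-1}(t)^{-1}\circ\Phi_j(t)$, we have
\begin{equation}\label{eq:scales}
\Phi_J(1)=G_1(1)\circ\dots\circ G_J(1),\qquad\|\Phi_J(1)-f\|_\infty\leq C\eps/L .
\end{equation}
The map $G_j(t)$ is the flow of $Y_j(t):=\Phi_{j-1}(t)^*(X_j-X_{j-1})(t)$, and $|Y_j|\leq Cr_{j-1}$.

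We claim that $Y_j$ has a potential of size $L^2$ at scale $r_j$. In view of the bounds on $\Phi_{j-1}$, it is enough to check this for $X_j-X_{j-1}$. For $j\geq2$,
$$\varrho_{r_j}-\varrho_{r_{j-1}}=\dv\zeta,\qquad\zeta(y):=\int_{r_j}^{r_{j-1}}\frac ys\,\varrho_s(y)\,ds,$$
so that $H_{il}:=\zeta_l*X^i-\zeta_i*X^l$ is a potential, the $X^i$ being the components of $X$. The kernel $(y/s)\varrho_s$ has zero mean and $X$ is Lipschitz. Hence
$$\|D^qH\|_\infty\leq C_q\int_{r_j}^{r_{j-1}}s^{1-q}ds\leq C_qL^2r_j^{2-q}.$$
For $j=1$ we use the same formula for $H$, with $X_1$ in place of $X$, and with $\zeta$ the gradient of the fundamental solution of $\Delta$. As $X_1$ has bounded support, $\|D^qH\|_\infty\leq C_qr_1^{-q}=C_qL^2r_1^{2-q}$. The claim is proved.
\smallskip

\noindent{\bf Step 2.} Divide $[0,1]$ into $\lceil L^3\rceil$ equal intervals. By \eqref{eq:scales}, $\Phi_J(1)$ is a product of at most $CL^3$ transition maps of the flows $G_j$. All its partial products are $C$-Lipschitz. While the flow $G_j$ acts, the particles issued from $E$ lie in the set
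$$F_j:=\{x\;;\;{\rm dist}(x,E)\leq Cr_{j-1},\ {\rm dist}(x,K)\leq r_1\}.$$
By Lemma \ref{lem:average}, each transition map of $G_j$ is within $C_pL^{-p}$ of a product of $p$ maps $e^{\dv H}$, with $H$ of size $1/L$ at scale $r:=r_j$. These maps move points by $O(r/L)$. It therefore suffices to realize each of them on the $r$-neighborhood of $F_j$, provided the accumulated error is $o(r)$.
\smallskip

\noindent{\bf Step 3.} Take a smooth partition of unity $\sum_{c\in r\mathbb Z^N}\chi((x-c)/r)=1$, with $\chi$ supported in $(-1,1)^N$. Split $H$ accordingly, and keep only the pieces whose cubes meet the $2r$-neighborhood of $F_j$. This does not change $e^{\dv H}$ on the $r$-neighborhood of $F_j$. The number of pieces kept is at most
$$CL^N\NN(E,r_j)\leq CL^{3N}\NN .$$
Group them into $2^N$ classes, according to the value of $c/r$ modulo $2$, and let $W_1,\dots,W_{2^N}$ be the corresponding fields. Within one class the supports are disjoint. So, for $|\tau|\leq1$, the map $e^{\tau W_i}$ is a product of cell maps, whose partial products are $2$-Lipschitz and move points by $o(1)$. Lemma \ref{lem:chain} realizes it on $\OO_8$.

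Now apply Lemma \ref{lem:sum} with $\ell=r$, $b=1$, $\nu=\lceil L\rceil$ and $F=\OO_9$. The map $e^{\sum W_i}$ is realized on $\OO_9$, which contains the $r$-neighborhood of $F_j$. This takes at most $C_pL^{3N+1}\NN$ cell maps, and the precision is $C_p(L^{3N+1}\NN\eps^m+L^{-p})$.

We assemble all these programs by Lemma \ref{lem:chain}. For $p$ large and $\eps$ small, the accumulated error is at most
$$C_pL^3\big(L^{3N+1}\NN\eps^m+L^{-p}\big)\leq\eps^3=o(r_J).$$
The tolerance is $\eps^{m_0}$, and the total price is
$$P\leq C_pL^{3N+4}\NN\eps^{-\kappa/2}\leq\eps^{-3\kappa/4}\NN .$$
By \eqref{eq:scales}, this program steers $E$ to $f$ with precision $o(\eps)$, in either system of coordinates.
\smallskip

\noindent{\bf Step 4.} Let $u_i$ be the strokes of the program, and $P_i$ their prices. Divide $[0,T]$ into consecutive intervals $[t_{i-1},t_i]$ of lengths $T_i:=TP_i/P$. Let $\beta$ be a smooth function on $[0,1]$, positive on $(0,1)$, flat at $0$ and $1$, and of integral $1$. On $[t_{i-1},t_i]$ set
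$$v(t):=T_i^{-1}\beta\big((t-t_{i-1})/T_i\big)\,u_i\cdot{\bf n}.$$
The velocity field of $v$ is obtained from the program by an increasing change of time, which preserves $\eta$-trajectories. The control $v$ is smooth, $\|v(t)\|_{C^q}\leq C_qP/T$, and $\cost(v)\leq CP$. This proves the theorem.
\end{proof}

\subsection{Proof of Corollary \ref{cor:smooth}}
\begin{proof}
Each set $\Phi^X(0,t,E)$ has a neighborhood in $\Omega$ whose closure is a smoothly embedded ball. By compactness there are times $0=t_0<\dots<t_Q=1$, such balls $\OO^1,\dots,\OO^Q\subset\subset\Omega$, and a compact neighborhood $E'$ of $E$, with $\Phi^X(0,t,E')\subset\OO^i$ for $t_{i-1}\leq t\leq t_i$. On this interval, we cut off a potential of $X$ inside $\OO^i$, without changing the motion of $E'$. Apply Theorem \ref{th:upper} in $\OO^i$ to the set $\Phi^X(0,t_{i-1},E')$, with precision $\eps/C$, with $\kappa/4$ in place of $\kappa$, and with $k>4N/\kappa$. Each of the $Q$ controls has cost $O(\eps^{-\kappa/2})$. Since $Q$ and the Lipschitz constants of the flow do not depend on $\eps$, the telescoping argument of Lemma \ref{lem:chain} shows that their concatenation has the required properties when $C$ is large.
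\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%
\section{A lower bound for the cost}\label{sec:lower}

We return to the original coordinates. The analyticity of $u$, which prevents exact control, also limits the number of different motions available at a given cost.

\begin{proof}[Proof of Theorem \ref{th:lower}]
{\bf Step 1.} We construct many targets. Fix a smooth divergence free field $Y$, supported in $\{|x|<1/2\}$ and equal to $e_1$ on $\{|x|\leq1/4\}$. Let $c_0\leq1/8$ be a small constant, and define $\rho$ by $c_0\rho^k=4\eps$. Let $x_1,\dots,x_I$ be a maximal family of points of $E$ with mutual distances greater than $\rho$. Then $I\geq\NN(E,\rho)\geq c\,\NN(E,\eps^{1/k})$.

Choose rotations $R_i$, with $R_ie_1$ normal to $E$ at $x_i$ if $E$ is a hypersurface. For $s\in\{0,1\}^I$ let $f_s$ be the time one map of
$$\sum_{i=1}^Is_i\,c_0\rho^k\,R_iY\big(R_i^{-1}(x-x_i)/\rho\big).$$
The terms have disjoint supports, so $f_s\in\FF_k$ if $c_0$ and $\eps$ are small. We have $f_s(x_i)=x_i+4\eps s_iR_ie_1$. Hence two different maps $f_s,f_{s'}$ are at distance at least $4\eps$ in the uniform norm on $E$.

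If $E$ is a smooth closed hypersurface, the sets $f_s(E)$ and $f_{s'}(E)$ are also at Hausdorff distance at least $4\eps$. Indeed, suppose that $s_i=1$ and $s_i'=0$. For small $\eps$ the point $f_s(x_i)$ is at distance $4\eps\leq\rho/8$ from $E$, and $f_{s'}(E)$ coincides with $E$ in the ball of center $x_i$ and radius $\rho/2$.
\smallskip

\noindent{\bf Step 2.} We count the controls. The components of $u(t)$ are harmonic, and $\|u(t)\|_{L^2(\Omega)}\leq C\|v(t)\|_{H^{-1/2}}$. So there are $\sigma>0$, with $5\sigma<{\rm dist}(\OO,\partial\Omega)$, and $C_1\geq1$ such that $u(t)$ extends holomorphically to the complex ball of radius $5\sigma$ around each point of $\overline\OO$, and is bounded there by $C_1\|v(t)\|_{H^{-1/2}}$.

Let $\cost(v)\leq M$ and $Q:=\lceil C_1M/\sigma\rceil$. Divide $[0,T]$ into $Q$ intervals, on each of which the cost is at most $\sigma/C_1$. Let $g_1,\dots,g_Q$ be the corresponding transition maps. On the complex balls of radius $4\sigma$ they are holomorphic and satisfy $|g_i-\id|\leq\sigma$. In particular they are $C_2$-Lipschitz on $\overline\OO$, with $C_2$ independent of $v$.

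Cover $\overline\OO$ by finitely many polydiscs whose doubles lie in these balls. For $0<\delta\leq1$, the map $g_i$ is determined within $\delta$ on $\overline\OO$ by $C\log^N(2/\delta)$ Taylor coefficients, each given with $C\log(2/\delta)$ binary digits. So the controls of cost at most $M$ fall into at most
\begin{equation}\label{eq:classes}
\exp\big(CM\log^{N+1}(2/\delta)\big)
\end{equation}
classes, such that for $v,v'$ in the same class $|g_i-g_i'|\leq\delta$ on $\overline\OO$ for all $i$.
\smallskip

\noindent{\bf Step 3.} Let $v,v'$ be in the same class, and suppose that they steer $E$ (or its shape) to $f_s$ and $f_{s'}$ respectively. For $x\in E$ put $y_0:=x$ and $y_i:=g_i'(y_{i-1})$. Then $y_i\in\OO$ and $|y_i-g_i(y_{i-1})|\leq\delta$. We consider two choices of $\delta$.

Suppose that $\eta>0$ and $\delta=\eta/(2Q)$. On the $i$-th time interval of $v$, follow the flow of $u$ from $y_{i-1}$, and add the displacement $y_i-g_i(y_{i-1})$ during a very short time at the end of the interval. This curve stays in $\Omega$, since $\delta\leq\sigma$, and its defect on the interval is at most $2\delta$. So $y_Q$ is the end point of a complete $\eta$-trajectory of $u$ issued from $x$.

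Suppose instead that $\delta=\eps(1+C_2)^{-Q}$. Then by induction $y_Q$ is within $\eps$ of $\Phi^u(0,T,x)$.

In both cases, $y_Q=\Phi^{u'}(0,T,x)$ is within $2\eps$ of $f_s(x)$, or of the set $f_s(E)$ in the problem of shapes. Using also the symmetric statement, we find that the two targets are at distance at most $3\eps$. By Step 1, $s=s'$. Thus the number \eqref{eq:classes} is at least $2^I$ for each choice of $\delta$, and this is \eqref{eq:lower}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%
\section{Remarks on numerical questions}

Our results are consistent with the instability described in \cite[Section 4]{HK}, which concerns the production of a prescribed velocity at a given instant. The controls built here do not follow the path $\Phi^X(0,t,E)$. They call on Runge approximation only for frequencies which are a small multiple of $\log(1/\eps)$. All finer scales are created by the motion of the fluid.

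Theorem \ref{th:upper} shows that an open loop control does not need exponentially large data, and that $O(\log(1/\eps))$ correct digits are enough, wherever $\Gamma$ lies. The statement is asymptotic, however. The threshold $\eps_0$ depends on the geometry and on $\kappa$, and our proof gives no useful value for it. We have not tested the construction numerically.

The exact exponent for controls with no tolerance remains open. Corollary \ref{cor:sharp} places it between $d/((N+2)k)$ and $d/k$. By \eqref{eq:lower}, a method which improves on $d/k$ for all targets in $\FF_k$ can only have a tolerance which is exponentially small in a power of $1/\eps$.

\end{document}
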